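# Sharp convergence thresholds for Newton-like inertial dynamics with Yosida and Tikhonov regularization in finite and infinite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Newton-like inertial system attached to a maximally monotone operator that has a zero. The damping is $\alpha/t$ with $\alpha>1$, the Yosida parameter is $\lambda t^2$ with $\lambda>0$, and the Tikhonov parameter is $\epsilon(t)=o(1/t^2)$, possibly zero. We show that the relation between $\alpha$ and $\lambda$ needed for convergence depends on whether the dimension is finite. In finite dimension, every trajectory with bounded Yosida term converges. Consequently, no relation is needed there for convex minimization or for monotone variational inequalities on compact convex sets. In an infinite-dimensional Hilbert space, weak convergence holds for all convex functions with a minimizer if and only if $\alpha+2\lambda(\alpha-1)^2\ge3$. For general operators we give a variational formula for a threshold $\lambda^*(\alpha)\in(0,1/32)$, above which convergence holds in every finite dimension and below which it fails in some finite dimension. In each convergent case we obtain fast rates, and strong convergence to the zero of minimum norm when $\int t\epsilon(t)\,dt=+\infty$. The finite-dimensional results rest on a new criterion for finite length.

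**Key Words.** monotone inclusion, vanishing damping, Yosida regularization, Tikhonov regularization, strong convergence, finite length, sharp threshold

**AMS subject classification.** 34D05, 37N40, 47H05, 65K10, 90C25.

## 1 Introduction

### 1.1 The dynamical system and a model result

Throughout, $\mathcal H$ is a real Hilbert space and $A:\mathcal H\to2^{\mathcal H}$ is a maximally monotone operator whose set of zeros $S$ is nonempty. The element of minimum norm of $S$ is $x^*$. For $\mu>0$ we write $J_{\mu A}=(\mathrm{Id}+\mu A)^{-1}$ and $A_\mu=(\mathrm{Id}-J_{\mu A})/\mu$. The projection onto a closed convex set $Q$ is $P_Q$, and the distance to it is $d_Q$. Standard facts about these objects can be found in [6].

Boţ, Csetnek and László [7] approach $S$ by inertial systems with damping $\alpha/t^q$ and Yosida parameter $\lambda t^{2q}$. We consider the member of this family with Nesterov's damping, $q=1$:

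$$\text{(DIN-AVD-TIKH)}\qquad \ddot x(t)+\frac\alpha t\dot x(t)+\beta\frac d{dt}\big(A_{\lambda(t)}(x(t))\big)+A_{\lambda(t)}(x(t))+\epsilon(t)x(t)=0,\quad t\ge t_0>0.$$

A trajectory is a solution for which $x$ and $\dot x+\beta A_{\lambda(\cdot)}(x)$ are of class $C^1$.

A main conclusion of [7] is that the three parameter functions have to be adjusted to one another. For $q=1$, the weak convergence theorem there needs at least $\lambda>1/(\alpha-1)^2$, also for convex functions. The strong convergence theorem excludes $q=1$. We ask which restrictions belong to the dynamics and which only to the method of proof.

**General assumption:**

- $\alpha>1$, $\beta\ge0$ and $\lambda(t)=\lambda t^2$ with $\lambda>0$;
- $\epsilon:[t_0,+\infty)\to[0,+\infty)$ is continuous and $t^2\epsilon(t)\to0$ as $t\to+\infty$.

For $\alpha\le1$ there are unbounded trajectories even when $A=0$ and $\epsilon=0$. The condition on $\epsilon$ is condition $(C_0)$ of [7]; see also Remark 5.

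We say that a trajectory has **property (C)** if, as $t\to+\infty$,

- $\|\dot x(t)\|=o(1/t)$ and $\|A_{\lambda(t)}(x(t))\|=o(1/t^2)$;
- $x(t)$ converges weakly to an element of $S$;
- $x(t)$ converges strongly to $x^*$ in case $\int_{t_0}^{+\infty}t\epsilon(t)\,dt=+\infty$.

The following statement collects Theorems 3, 6, 7 and 8 and Corollary 4.

**Theorem 1.** *Under the general assumption the following hold.*

*(i) Let $\dim\mathcal H<+\infty$. A trajectory has property (C) if and only if $A_{\lambda(t)}(x(t))$ is bounded. It then has finite length, provided $\int_{t_0}^{+\infty}t\epsilon(t)\,dt<+\infty$. All trajectories have property (C) if $A$ is a convex subdifferential, is affine, or has bounded domain or bounded range.*

*(ii) There is a number $\lambda^*(\alpha)$, independent of $\beta$ and $\epsilon$, with*
$$\frac1{4(\alpha+7)^2}\le\lambda^*(\alpha)\le\frac1{(\alpha+3)(\sqrt2+\sqrt{\alpha+1})^2}<\frac1{32}\tag{1}$$
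*and the following property. If $\lambda>\lambda^*(\alpha)$, then (C) holds for all operators and trajectories in every finite dimension. If $\lambda<\lambda^*(\alpha)$, then some operator on a finite-dimensional space has an unbounded trajectory.*

*(iii) Let $\dim\mathcal H=+\infty$. Property (C) holds for all convex subdifferentials and all trajectories if and only if*
$$\alpha+2\lambda(\alpha-1)^2\ge3.\tag{2}$$
*If (2) fails, some Lipschitz continuous convex function with a minimizer has an unbounded trajectory.*

Take for instance $\alpha=2$ and $\lambda=1/10$. The system then solves every solvable maximally monotone inclusion in every $\mathbb R^d$, yet it diverges for a convex function on $\ell^2$. No energy estimate that is valid in all Hilbert spaces can therefore prove (i) or the convergence in (ii).

The statements that give (C) for all trajectories carry over to the proximal algorithm of Attouch and Peypouquet (Corollary 9). We do not decide the borderline case $\lambda=\lambda^*(\alpha)$, and our formula for $\lambda^*(\alpha)$ is variational rather than closed.

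### 1.2 Related works

For a smooth convex function with a minimizer, the trajectories of the equation of Su, Boyd and Candès [19],
$$\ddot x(t)+\frac\alpha t\dot x(t)+\nabla f(x(t))=0,\tag{3}$$
converge weakly if $\alpha>3$ [2]. Jang and Ryu [11] proved point convergence for $\alpha=3$, where the length can be infinite [17]. For damping below $3$, planar counterexamples were recently given in [15, 22]. Thus (3) fails already in dimension two.

Theorem 1 shows that the two settings separate as soon as $\lambda>0$. In Hilbert space the critical damping decreases continuously from $3$, according to (2). In finite dimension it drops at once to $1$.

For a $\lambda$-cocoercive operator and constant damping $\gamma$, Attouch and Maingé [4] proved convergence when $\lambda\gamma^2>1$ and showed by a planar rotation that this bound is sharp. Guided by that condition, Attouch and Peypouquet [5] introduced the parameter $\lambda t^2$. They proved weak convergence for $\alpha>2$ and $\lambda>1/(\alpha(\alpha-2))$. Attouch and László [3] added the Newton-like term and reached $\alpha>1$, $\lambda>1/(\alpha-1)^2$. Later developments include splitting [8], Tikhonov regularization [7] and rates under metric subregularity [20]. For subdifferentials and $\alpha>3$, no lower bound on $\lambda$ is needed [1]. The arguments in these works do not depend on the dimension. The nonintegrability condition in (C) is the analogue of the one for first-order flows in [9].

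Our finite-dimensional proof is inspired by the rectifiability of self-contracted curves [13, 10, 18]; an induction on the dimension also appears in [18]. Inertial trajectories overshoot and are not self-contracted, so we prove a different criterion, Lemma A.1.

Several other ideas are borrowed. The passage to stationary limits in Section 3 is in the spirit of Megretski and Treil [14]. In Section 4, examining the times at which an energy fails to decrease goes back to Maingé [12], and the reconstruction of a convex function from its tangents to Rockafellar [16]. Gaussian curves are used in [21] to disprove strong convergence of FISTA. Here they produce an unbounded trajectory.

## 2 Convergence and finite length in finite dimension

We first pass to logarithmic time. This step and Lemma 2 are valid in any dimension. Put $a=\alpha-1$, $\tau=\ln t$ and $\tau_0=\ln t_0$, and let primes denote derivatives in $\tau$. Define
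$$v=A_{\lambda(t)}(x),\quad y=J_{\lambda(t)A}(x),\quad w=t^2v,\quad p=t(\dot x+\beta v),\quad\eta=t^2\epsilon,\quad\ell=\|p\|+\|w\|.$$
Then $x=y+\lambda w$, $v=e^{-2\tau}w\in Ay$ and $\int\eta\,d\tau=\int t\epsilon\,dt$. The system becomes
$$x'=p+e_1,\qquad p'=-ap-w-\eta x+e_2,\tag{4}$$
with $e_1=-\beta e^{-\tau}w$ and $e_2=\alpha\beta e^{-\tau}w$. By the Cauchy–Lipschitz theorem, data at any time determine a unique trajectory on $[\tau_0,+\infty)$.

The convergence proofs use only that $x$ and $p$ are locally Lipschitz continuous, that (4) holds almost everywhere, and that
$$\|e_1\|\le Ce^{-\tau}\ell,\qquad\|e_2\|\le Ce^{-\tau}(\ell+\|x\|),\qquad0\le\eta\to0.\tag{5}$$
Constants $C$ may depend on the parameters and the trajectory, but not on the times, intervals or auxiliary sets under discussion.

The identity $A_\nu(x_2)=A_\mu(x_2+(\mu-\nu)A_\nu(x_2))$ gives
$$\mu\|A_\mu(x_1)-A_\nu(x_2)\|\le\|x_1-x_2\|+|\mu-\nu|\,\|A_\nu(x_2)\|.\tag{6}$$
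Hence $y$ and $w$ are locally Lipschitz continuous, and
$$\|x'\|+\|y'\|+\|w'\|\le C\ell,\qquad\lambda\|w\|\le\|x-x^*\|.\tag{7}$$
Finally, set $g=\eta\|x\|+\|e_1\|+\|e_2\|$ and $u=x+p/a$. Then
$$au'=-w-\eta x+ae_1+e_2,\qquad\|u-y\|\le C\ell.\tag{8}$$

The speed $\ell$ decays whenever the resolvent acts like the projection onto a fixed set.

**Lemma 2.** *There are $T\ge2$ and $C$ such that, for every nonempty closed convex set $Q$ and all $\tau\ge\tau_0+T$,*
$$\ell(\tau)\le\frac1{10}\ell(\tau-T)+C\max_{[\tau-T,\tau]}\|y-P_Qx\|+C\int_{\tau-T}^\tau g.\tag{9}$$
*Moreover, at every time,*
$$\|y-P_Qx\|^2\le d_Q(x)d_Q(y)+\lambda\sup_{z\in Q}\langle w,z-y\rangle.\tag{10}$$

*Proof.* Let $X''+aX'+(X-P_QX)/\lambda=0$ and $z=P_QX(0)$. The function $W=\frac12\|X'\|^2+\frac1{2\lambda}d_Q^2(X)$ satisfies $W'=-a\|X'\|^2$. Since $\langle X-P_QX,X-z\rangle\ge d_Q^2(X)$,
$$\Big(\frac12\|a(X-z)+X'\|^2+\frac1{2\lambda}d_Q^2(X)+W\Big)'\le-2aW.$$
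The bracket is nonnegative and initially at most $CW(0)$. Thus $TW(T)\le CW(0)$, with $C$ depending only on $a$ and $\lambda$. For large $T$, the quantity $\|X'\|+d_Q(X)/\lambda$ is therefore reduced by a factor of at least $10$ in time $T$.

Since $w-(x-P_Qx)/\lambda=(P_Qx-y)/\lambda$, system (4) is a perturbation of this equation. Gronwall's inequality gives (9).

For (10), write $\|y-P_Qx\|^2=\langle x-P_Qx,y-P_Qx\rangle+\lambda\langle w,P_Qx-y\rangle$ and use $\langle x-P_Qx,P_Qy-P_Qx\rangle\le0$. ■

We come to the central result.

**Theorem 3.** *Let $\dim\mathcal H<+\infty$, and let $x$ be a trajectory along which $A_{\lambda(t)}(x(t))$ is bounded. Then:*

*(i) (convergence and rates) $x$ has property (C);*

*(ii) (integral estimates) if $\int_{t_0}^{+\infty}t\epsilon(t)\,dt<+\infty$, then*
$$\int_{t_0}^{+\infty}\|\dot x(t)\|\,dt<+\infty\quad\text{and}\quad\int_{t_0}^{+\infty}t\|A_{\lambda(t)}(x(t))\|\,dt<+\infty.$$

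*Proof.* **The Yosida term vanishes.** For $\xi=e^{-2\tau}x$ and $\zeta=e^{-2\tau}p-2\xi$, system (4) reads
$$\xi'=\zeta+r_1,\qquad\zeta'=-(a+4)\zeta-2(a+2)\xi-v+r_2,$$
where $r_1,r_2=o(1+\|\xi\|+\|\zeta\|)$. The linear part is exponentially stable and $v$ is bounded, so $\xi$ and $\zeta$ are bounded.

Let $R$ be the closed convex hull of the range of $A$, and let $(\bar\xi,\bar v)$ be a cluster point of $(\xi,v)$. For $v_1\in Ay_1$, multiply $\langle y-y_1,v-v_1\rangle\ge0$ by $e^{-2\tau}$ and pass to the limit. This gives $\langle\bar\xi-\lambda\bar v,\bar v-v_1\rangle\ge0$, so $\bar v=P_R(\bar\xi/\lambda)$. Hence $v=P_R(\xi/\lambda)+o(1)$.

The map $P_R$ is the gradient of the convex function $\frac12(\|\cdot\|^2-d_R^2)$, and $P_R(0)=0$. Lemma A.2 yields $\xi\to0$, and thus $v\to0$.

**The speed is small compared with the position.** We claim that $d_S(y)=o(1+\|y\|)$. Along sequences on which $y$ is bounded, this follows from the closedness of the graph of $A$. Suppose that $\|y\|\to+\infty$ and $y/\|y\|\to\bar y$ along a sequence. Monotonicity and $v\to0$ give $\langle v_1,\bar y\rangle\le0$ for every $v_1$ in the range of $A$. By maximality $x^*+\mathbb R_+\bar y\subseteq S$, which proves the claim.

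Let $M(\tau)=1+\max_{[\tau_0,\tau]}\|x\|$. By (7) and the second equation in (4), $\ell\le CM$. Hence $g\le C(\eta+e^{-\tau})M$. Inequality (10) with $Q=S$ gives $\|y-P_Sx\|=o(M)$. By (9), $\limsup\ell/M\le\frac1{10}\limsup\ell/M$. Consequently
$$\ell=o(M),\qquad M'=o(M),\qquad d_S(u)=o(M).\tag{11}$$

**An envelope of the speed.** Put $\theta=1/T\le1/2$ and
$$m(\tau)=\sup_{s\ge\tau_0}e^{-\theta|\tau-s|}\ell(s).$$
By (11), the supremum is finite and attained, and $m=o(M)$. Also $\ell\le m$ and $m(s)\le e^{\theta|s-\tau|}m(\tau)$.

Call $c$ a *contact time* if $\ell(c)=m(c)$. The contact times form a closed set, and every maximizer in the definition of $m(\tau)$ is one of them. So if $(s_1,s_2)$ contains no contact time, then
$$m(s)\le e^{-\theta(s-s_1)}m(s_1)+e^{-\theta(s_2-s)}m(s_2)\quad\text{for }s\in[s_1,s_2].\tag{12}$$
For $s\ge\sigma$, (7) gives $\|w(s)\|+\|y(s)-y(\sigma)\|\le Ce^{\theta(s-\sigma)}m(\sigma)$. Monotonicity therefore yields
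$$\langle w(\sigma),y(s)-y(\sigma)\rangle\le e^{-2(s-\sigma)}\langle w(s),y(s)-y(\sigma)\rangle\le Ce^{-(s-\sigma)}m(\sigma)^2.\tag{13}$$
Thus the future of $y$ lies almost in a half-space with outer normal $w(\sigma)$.

**Separation from the future.** There are $\delta\in(0,1)$ and $T_1\ge1$ such that every contact time $c\ge\tau_0+T$ admits a $\sigma\in[c-T,c]$ with
$$\|y(s)-y(\sigma)\|+\int_{c-T}^cg\ge\delta m(c)\quad\text{for all }s\ge c+T_1.\tag{14}$$
Indeed, suppose that no such $\sigma$ exists, and let $Q$ be the closed convex hull of $\{y(s):s\ge c+T_1\}$. Then $\int_{c-T}^cg<\delta m(c)$. On $[c-T,c]$ we have $d_Q(y)<\delta m(c)$, $m\le3m(c)$ and $d_Q(x)\le Cm(c)$. By (10) and (13),
$$\|y-P_Qx\|^2\le C(\delta+e^{-T_1})m(c)^2\quad\text{on }[c-T,c].$$
Now (9) gives $1\le\frac3{10}+C\sqrt{\delta+e^{-T_1}}+C\delta$. This is false for small $\delta$ and large $T_1$.

**The length estimate.** We prove that, for every interval $I=[\tau_1,\tau_2]$,
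$$\int_I\ell\le CM(\tau_2)\Big(1+\int_I\eta\Big).\tag{15}$$
If $[\tau_1+T,\tau_2]$ contains no contact time, this follows from (12). Otherwise let $c_0$ be the first one. Let $c_{i+1}$ be the first contact time in $[c_i+T+T_1,\tau_2]$, as long as there is one, and let $c_n$ be the last time obtained. Take $\sigma_i\in[c_i-T,c_i]$ from (14), and put
$$z_i=y(\sigma_i),\qquad m_i=m(c_i),\qquad g_i=\int_{c_i-T}^{c_{i+1}}g\quad(i<n).$$
Then $\sigma_{i+1}\ge c_i+T_1\ge\sigma_i+1$ and $\sum g_i\le2\int_Ig$. By (14),
$$\delta m_i\le\|z_k-z_i\|+g_i\quad\text{for }i<k\le n.\tag{16}$$
By (12) and the inequality $m(s)\le e^{\theta|s-\tau|}m(\tau)$,
$$\max_{[\sigma_i,\sigma_{i+1}]}m+\int_{\sigma_i}^{\sigma_{i+1}}m\le C(m_i+m_{i+1}),\qquad\int_Im\le C\sum_{i<n}m_i+C\max_Im.\tag{17}$$

We verify the hypothesis of Lemma A.1 for $(z_i)$ and $(g_i)$. Fix $j<k\le l$, and set $b=z_l-z_k$, $J=[\sigma_j,\sigma_{k-1}+1]$ and
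$$D=\operatorname{diam}\{z_j,\dots,z_l\}+\sum_{j\le i<l}g_i,\qquad L=\sum_{j\le i<k}\|z_{i+1}-z_i\|,\qquad\Sigma=\sum_{j\le i<k}m_i^2.$$
We may assume $D>0$. By (16), $m_i\le D/\delta$ for $j\le i<k$, and $\sum_{j\le i<k}m_i\le(L+D)/\delta$. By (7), (8) and (17), $m+\|u-z_j\|\le CD$ on $J$, and $\int_Jm^2\le C\Sigma$. Also $\int_Jg\le D$.

Let $z\in\{z_k,z_l\}$. On $J$, (8) and (13) give
$$\frac a2\big(\|u-z\|^2\big)'=-\langle w,y-z\rangle+O(m^2+Dg),\qquad\langle w,y-z\rangle\ge-Cm^2.$$
Integration yields $\int_J|\langle w,y-z\rangle|\le C(D^2+\Sigma)$. Taking the difference of the two choices of $z$, we obtain the same bound for $\int_J|\langle w,b\rangle|$. By (4),
$$a\int_J|\langle p,b\rangle|\le|\langle p(\sigma_j),b\rangle|+\int_J|\langle w,b\rangle|+D^2.$$
So the same bound holds for $\int_J|\langle x',b\rangle|$.

For $\rho\in(0,1]$, (7) gives
$$|\langle w(\sigma_i),b\rangle|\le\frac1\rho\int_{\sigma_i}^{\sigma_i+\rho}|\langle w,b\rangle|+C\rho Dm_i.$$
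We use $y=x-\lambda w$ and bound the term $i=k-1$ by $D^2$ to get
$$\sum_{j\le i<k}|\langle z_{i+1}-z_i,b\rangle|\le\frac C\rho(D^2+\Sigma)+C\rho DL.$$

It remains to estimate $\Sigma$. Consider the indices $i\in[j,k)$ with $m_i>\rho^2D$. At most $2/(\delta\rho^2)$ of them have $g_i>\delta\rho^2D/2$. By (16), the points $z_i$ belonging to the others are mutually at distance at least $\delta\rho^2D/2$. They lie in a set of diameter at most $D$. Since the dimension is finite, their number is bounded by a constant $C_\rho$. Hence $\Sigma\le C\rho^2DL+C_\rho D^2$, and
$$\sum_{j\le i<k}|\langle z_{i+1}-z_i,z_l-z_k\rangle|\le C\rho DL+C_\rho D^2.$$
The constants do not depend on $I$. Lemma A.1 now gives
$$\sum_{i<n}\|z_{i+1}-z_i\|\le CM(\tau_2)+C\int_Ig.$$
Together with (16), (17) and $g\le C(\eta+e^{-\tau})M$, this proves (15).

**Convergence.** Let $H=\frac12\|u-x^*\|^2$. Since $\langle x^*,z-x^*\rangle\ge0$ for $z\in S$, (11) gives $\langle x,u-x^*\rangle\ge2H-o(M^2)$. From (8) and $\langle w,y-x^*\rangle\ge0$ we obtain
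$$aH'\le-2\eta H+o(M^2)\eta+C\ell^2+Ce^{-\tau}M^2.\tag{18}$$

Suppose that $M$ is unbounded. By (11), so is $H$. For large $r$, let $\tau_2$ be the first time at which $H=2r^2$, and let $\tau_1$ be the last earlier time at which $H=r^2$. Then $\tau_1\to+\infty$ as $r\to+\infty$, and (11) gives $M(\tau_2)\le Cr$. On $I=[\tau_1,\tau_2]$, (11) and (15) yield $\int_I\ell^2\le o(r^2)(1+\int_I\eta)$. Integrating (18), we reach the contradiction
$$ar^2\le-2r^2\int_I\eta+o(r^2)\Big(1+\int_I\eta\Big).$$
So $M$ is bounded. By (11), $\ell\to0$ and $d_S(x)\to0$. This gives the rates in (C).

If $\int\eta<+\infty$, then $\int\ell<+\infty$ by (15). This proves (ii) and the convergence of $x$ to a point of $S$.

If $\int\eta=+\infty$, divide the half-line into consecutive intervals $[s_n,s_{n+1}]$ on which $\eta$ has integral one. By (15), the integrals of $\ell^2$ over them tend to zero. Then (18) gives
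$$H(s_{n+1})\le e^{-2/a}H(s_n)+o(1),\qquad\max_{[s_n,s_{n+1}]}H\le H(s_n)+o(1).$$
Hence $H\to0$ and $x\to x^*$. ■

**Corollary 4.** *Let $\dim\mathcal H<+\infty$. Assume that $A$ has bounded range, or that $d_S(y_1)\le C(1+\|v_1\|)$ whenever $v_1\in Ay_1$. The latter holds if $A$ is affine or has bounded domain. Then Theorem 3 applies to every trajectory.*

*Proof.* The first case is immediate from $v\in Ay$. In the second case, the bound $\ell\le CM$ still holds, since it used no hypothesis on $v$. If $M$ is bounded, so is $v$. Otherwise $d_S(y)\le C(1+e^{-2\tau}M)=o(M)$, which is all that the proof of (11) needs. Then $M$ grows subexponentially in $\tau$, and $v\to0$. ■

**Remark 5.** The condition $t^2\epsilon(t)\to0$ cannot be replaced by boundedness. Suppose that $\eta\to c>0$ in Theorem 3. The first step of the proof still gives $v\to0$, and (10) then gives $y=P_Sx+o(1+\|x\|)$. Apply Lemma A.2 to $\frac1{2\lambda}d_S^2+\frac c2\|\cdot\|^2$. It shows that $x(t)\to x^*/(1+\lambda c)$, which is not a zero unless $x^*=0$.

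## 3 The threshold for general monotone operators

By Theorem 3, divergence in finite dimension requires an unbounded Yosida term. We show that spirals decide whether this can happen. For $\kappa\ge2$, $s=\kappa+i\omega$ and $h>0$, put
$$Z_\lambda(s)=-\lambda-\frac1{s(s+a)},\qquad\gamma_\kappa(h)=\frac{\cosh((\kappa-1)h)}{\cosh h}-1,$$
$$N_\kappa(\omega,h)=\gamma_\kappa(h)+1-\cos\omega h-i\tanh h\,\sin\omega h.$$
Call $\lambda>0$ *unstable* if there are $\kappa>2$ and a finitely supported probability measure $\mu$ on $\mathbb R$ such that
$$\int\operatorname{Re}\big[Z_\lambda(\kappa+i\omega)N_\kappa(\omega,h)\big]\,d\mu(\omega)\ge0\quad\text{for all }h>0.\tag{19}$$
Define $\lambda^*(\alpha)$ as the supremum of the unstable values. The kernel comes from the identity
$$(1-e^{-sh})\big(1-e^{-(\bar s-2)h}\big)=\big(e^{-\kappa h}+e^{-(\kappa-2)h}\big)N_\kappa(\omega,h).\tag{20}$$

**Theorem 6.** *The number $\lambda^*(\alpha)$ satisfies (1). Moreover:*

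*(i) (divergence) if $\lambda<\lambda^*(\alpha)$, there are $\kappa>2$, an operator $A$ on a finite-dimensional space and a trajectory with $\liminf_{t\to+\infty}t^{-\kappa}\|x(t)\|>0$; for $\lambda<1/(4(\alpha+7)^2)$ the space can be taken to be $\mathbb R^2$;*

*(ii) (convergence) if $\lambda>\lambda^*(\alpha)$ and $\dim\mathcal H<+\infty$, then Theorem 3 applies to every trajectory.*

*Proof.* **The bounds (1).** Divide (19) by $\gamma_\kappa(h)$ and let $h\to+\infty$. This gives $\int\operatorname{Re}Z_\lambda\,d\mu\ge0$. By the maximum principle in $\operatorname{Re}s\ge2$, every unstable $\lambda$ satisfies
$$\lambda\le\max_\omega\frac{\omega^2-2(\alpha+1)}{(4+\omega^2)((\alpha+1)^2+\omega^2)}=\frac1{(\alpha+3)(\sqrt2+\sqrt{\alpha+1})^2}.$$

For the lower bound take $\kappa=4$. Then
$$\operatorname{Re}N_4\ge4\sinh^2h+\tfrac12\sin^2\omega h\ge\sqrt8\,|\operatorname{Im}N_4|.$$
At $\omega=\alpha+7$ we have $-s(s+a)=\omega^2(r-i)$ with $r\in[3/4,1]$. The Dirac measure at this $\omega$ therefore satisfies (19) whenever
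$$\lambda\le\frac{r-1/\sqrt8}{\omega^2(r^2+1)}.$$
The right-hand side is at least $1/(4\omega^2)$.

**Divergence.** Take an unstable value $\lambda+\Delta$ with $\Delta>0$, together with its exponent $\kappa$ and its measure $\sum_{j=1}^n\mu_j\delta_{\omega_j}$. In the real Hilbert space $\mathbb C^n$, with $s_j=\kappa+i\omega_j$, define
$$w_j=\sqrt{\mu_j}\,e^{s_j\tau},\qquad x^0_j=-\frac{w_j}{s_j(s_j+a)},\qquad y^0=x^0-\lambda w,\qquad v=e^{-2\tau}w.$$
Since $\operatorname{Re}N_\kappa\ge\gamma_\kappa$, relations (19) and (20) give a constant $c>0$ with
$$\langle y^0(\tau)-y^0(\tau-h),v(\tau)-v(\tau-h)\rangle\ge c\min(h,1)^2e^{(2\kappa-2)\tau},\qquad\langle y^0,v\rangle\ge ce^{(2\kappa-2)\tau}.$$

Apply Lemma A.3 and put $y=x-\lambda w$. Replacing $y^0$ by $y$ changes each left-hand side by at most $C\rho$ times the corresponding right-hand side. For small $\rho$, the set
$$\{(y(\tau),v(\tau)):\tau\ge\tau_*\}\cup\{(0,0)\}$$
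is therefore monotone. Let $A$ be a maximally monotone extension. Since $x=y+\lambda t^2v$, we have $v=A_{\lambda(t)}(x)$. Thus $x$, continued backwards to $t_0$, is a trajectory with the asserted growth. For the Dirac measure above, $n=1$.

**A stationary limit.** To prove (ii), suppose that $v$ is unbounded along some trajectory. We show that every positive $\lambda'<\lambda$ is unstable.

By (4) and (7), the trajectory grows at most exponentially in $\tau$. Let
$$\kappa=\inf\{k>0:e^{-k\tau}w\in L^2\}.$$
With $w$ regarded as an input, the limiting matrix of (4) has eigenvalues $0$ and $-a$. So for $k>\kappa$, the functions $e^{-k\tau}x$, $e^{-k\tau}p$ and $e^{-k\tau}w'$ also belong to $L^2$. In particular, $e^{-k\tau}w$ is bounded. It follows that $\kappa\ge2$.

Fix a smooth cutoff $\chi:\mathbb R\to[0,1]$ that vanishes up to $\tau_0$ and equals one beyond $\tau_0+1$. Put
$$\chi_n(\tau)=c_n\chi(\tau)\exp\Big(-\kappa\tau+\frac{T_n-|\tau-T_n|}n\Big),$$
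where $c_n$ is chosen so that $\|\chi_nw\|_{L^2}=1$. Since $e^{-(\kappa-1/n)\tau}w\notin L^2$, we can take $T_n$ so large that $c_n\to0$. Then $\chi_n\to0$ locally uniformly and in $L^2$. Beyond $\tau_0+1$ we have $|\chi_n'+\kappa\chi_n|\le\chi_n/n$.

Let $(X_n,P_n,W_n,Y_n)=\chi_n(x,p,w,y)$. By (4) and (5),
$$X_n'+\kappa X_n=P_n,\qquad P_n'+(\kappa+a)P_n=-W_n,$$
up to errors of $L^2$ norm $o(1+\|X_n\|_{L^2}+\|P_n\|_{L^2})$. Taking unitary Fourier transforms, we find that $X_n$ and $P_n$ are bounded in $L^2$ and that
$$\widehat Y_n=Z_\lambda(\kappa+i\omega)\widehat W_n+o(1)\quad\text{in }L^2.$$
By (7), $W_n'$ is bounded in $L^2$. The probability measures $\|\widehat W_n\|^2d\omega$ thus have bounded second moments. A subsequence converges weakly to a probability measure $\mu$ with finite second moment.

Monotonicity says that
$$\langle y(\tau)-y(\tau-h),w(\tau)-e^{2h}w(\tau-h)\rangle\ge0,\qquad\langle y-x^*,w\rangle\ge0.$$
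Multiply by $\chi_n(\tau)^2$ and integrate. The ratio $\chi_n(\tau)/\chi_n(\tau-h)$ tends to $e^{-\kappa h}$ uniformly for $\tau\ge\tau_0+h+1$, and bounded intervals contribute $o(1)$. Plancherel's theorem and (20) give
$$\int\operatorname{Re}[Z_\lambda N_\kappa]\,d\mu\ge0\quad(h>0),\qquad\int\operatorname{Re}Z_\lambda\,d\mu\ge0.\tag{21}$$

**Reduction to finitely many frequencies.** Put $\Delta=\lambda-\lambda'$. We claim that, for some $\kappa'>2$,
$$\int\operatorname{Re}\big[Z_{\lambda'}(\kappa'+i\omega)N_{\kappa'}(\omega,h)\big]\,d\mu\ge\frac\Delta2\gamma_{\kappa'}(h)\quad(h>0).\tag{22}$$
If $\kappa>2$, take $\kappa'=\kappa$. If $\kappa=2$, take $\kappa'=2+\rho$. Then
$$N_{\kappa'}=\gamma_{\kappa'}+N_2,\qquad Z_{\lambda'}(\kappa'+i\omega)=Z_\lambda(2+i\omega)+\Delta+O(\rho),$$
uniformly in $\omega$. Also $|N_2|\le\operatorname{Re}N_2+\tanh h\sqrt{2\operatorname{Re}N_2}$. By (21) and Young's inequality, for small $\rho$ the integral in (22) is at least
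$$(\Delta-C\rho)\gamma_{\kappa'}(h)-C_\Delta\rho^2\tanh^2h.$$
Convexity of $\cosh$ gives $\gamma_{\kappa'}(h)\ge\rho\tanh^2h$, so (22) holds for small $\rho$.

Finally, $\gamma_{\kappa'}(h)\ge ch^2$ for some $c>0$ and all $h>0$. Hence the functions $\omega\mapsto Z_{\lambda'}N_{\kappa'}/\gamma_{\kappa'}$, indexed by $h$, are bounded by $C(1+\omega^2)$ and are equicontinuous on compact sets. By truncating and discretizing $\mu$, we obtain a finitely supported probability measure that changes all their integrals by less than $\Delta/2$. So $\lambda'$ is unstable, and $\lambda\le\lambda^*(\alpha)$. ■

## 4 Nonsmooth convex optimization

Let $A=\partial f$, where $f$ is proper, convex and lower semicontinuous and has a minimizer. Then $A_\mu=\nabla f_\mu$, where $f_\mu$ is the Moreau envelope, and $y=\operatorname{prox}_{\lambda(t)f}(x)$. The map $(\mu,x)\mapsto f_\mu(x)$ is of class $C^1$, with $\partial_\mu f_\mu=-\frac12\|\nabla f_\mu\|^2$; see [1]. Put
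$$F=t^2(f(y)-\min f),\qquad\Phi=t^2(f_{\lambda(t)}(x)-\min f)=F+\frac\lambda2\|w\|^2.$$
Differentiation and convexity give, for $z\in S$,
$$\Phi'=2F+\langle w,x'\rangle,\qquad\langle w,x-z\rangle\ge F+\lambda\|w\|^2\ge\Phi.\tag{23}$$

**Theorem 7.** *Let $A=\partial f$. Assume that $\dim\mathcal H<+\infty$ or that (2) holds. Then, for every trajectory:*

*(i) (convergence and rates) property (C) holds, and in finite dimension so does Theorem 3(ii);*

*(ii) (rates for the values) both $f_{\lambda(t)}(x(t))-\min f$ and $f(\operatorname{prox}_{\lambda(t)f}(x(t)))-\min f$ are $o(1/t^2)$.*

*Proof.* By (23), statement (ii) follows from (i).

**Finite dimension.** The function $W=\Phi+\frac12\|p\|^2+\frac12\|x\|^2$ satisfies
$$W'=2F-a\|p\|^2+\langle x,p\rangle+o(W)\le3W$$
for large $\tau$. Thus $\|w\|^2=O(e^{3\tau})$ and $v\to0$. Theorem 3 applies.

**Energy functional.** Assume now (2), which reads $\lambda a^2+a/2\ge1$. With $k=\lambda a+1/4$ and $z\in S$, define
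$$E_z=\frac12\Phi+\frac a2\|x-z\|^2+\langle p,x-z\rangle+k\|p\|^2.$$
We have $2ak>1$ and $0\le\Phi\le\|x-z\|^2/\lambda$. Hence $E_z$ is bounded above and below by positive multiples of $\|x-z\|^2+\|p\|^2$. From (4), (5) and (23),
$$E_z'\le-\lambda\|w+ap\|^2-\Big(\lambda a^2+\frac a2-1\Big)\|p\|^2-\eta\langle x,x-z+2kp\rangle+C_ze^{-\tau}(1+E_z).\tag{24}$$
Put $\mathcal E=(1+E_{x^*})\exp(C_{x^*}e^{-\tau})$ and $\Theta=\langle x,x-x^*+2kp\rangle$. Then $|\Theta|\le C\mathcal E$ and
$$\mathcal E'\le-\exp(C_{x^*}e^{-\tau})\big(\lambda\|w+ap\|^2+\eta\Theta\big).\tag{25}$$

**Times of nearly maximal energy.** Let $\tau_n\to+\infty$ and $\mathcal E_n=\mathcal E(\tau_n)$. Suppose that $\max_{[\tau_n-h,\tau_n]}\mathcal E/\mathcal E_n\to1$ for every $h>0$. We claim that
$$\ell(\tau_n)^2=o(\mathcal E_n),\qquad\Theta(\tau_n)=\frac2a(\mathcal E_n-1)+\langle x^*,x(\tau_n)-x^*\rangle+o(\mathcal E_n).\tag{26}$$
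By (25), $\int_{\tau_n-h}^{\tau_n}\|w+ap\|^2=o(\mathcal E_n)$. By (4), $p$ therefore varies by $o(\sqrt{\mathcal E_n})$ on this interval, and
$$x(\tau_n)-x(\tau_n-h)=hp(\tau_n)+o(\sqrt{\mathcal E_n}).$$
Thus $\limsup\|p(\tau_n)\|/\sqrt{\mathcal E_n}\le C/h$ for every $h$, so $p(\tau_n)=o(\sqrt{\mathcal E_n})$. It follows that $\int_{\tau_n-1}^{\tau_n}\|w\|^2=o(\mathcal E_n)$. The Lipschitz bound (7) then gives $w(\tau_n)=o(\sqrt{\mathcal E_n})$. By (23), $\Phi(\tau_n)=o(\mathcal E_n)$, and (26) follows.

**Boundedness.** Suppose that $\mathcal E$ is unbounded. Its running maximum is locally absolutely continuous. So there are times $\tau_n\to+\infty$ at which $\mathcal E$ equals its running maximum, $\mathcal E'>0$, and (25) holds. Then $\Theta(\tau_n)<0$ by (25), whereas $\Theta(\tau_n)/\mathcal E_n\to2/a$ by (26).

Hence $\mathcal E$ is bounded. In particular $v\to0$, and all weak cluster points of $y$ belong to $S$.

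**Weak convergence.** If $\int\eta<+\infty$, then (24) shows that every $E_z$ has a limit. So (26) applies to every sequence $\tau_n\to+\infty$, and $\ell\to0$. Consequently $\|x-z\|$ has a limit for every $z\in S$, and the weak cluster points of $x$ belong to $S$. Opial's lemma gives weak convergence.

**Strong convergence.** Let $\int\eta=+\infty$, and suppose that $\bar{\mathcal E}=\limsup\mathcal E>1$. Relation (26) applies along every sequence $\tau_n\to+\infty$ with $\mathcal E(\tau_n)\to\bar{\mathcal E}$. The weak cluster points of $x(\tau_n)$ then belong to $S$, so
$$\liminf\Theta(\tau_n)\ge\frac2a(\bar{\mathcal E}-1)>0.$$
Hence there is $\delta>0$ such that $\mathcal E'\le-\delta\eta$ at almost every sufficiently late time at which $\mathcal E>\bar{\mathcal E}-\delta$. Thus $\mathcal E$ eventually stays at or below $\bar{\mathcal E}-\delta$, a contradiction.

Therefore $E_{x^*}\to0$. This gives $x\to x^*$ and $p\to0$, and $w\to0$ by (7). ■

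In infinite dimension, condition (2) cannot be weakened.

**Theorem 8.** *Let $\dim\mathcal H=+\infty$ and $\alpha+2\lambda(\alpha-1)^2<3$. Then there are $\kappa\in(0,1/2)$, a Lipschitz continuous convex function $f$ with $f(0)=\min f$, and a trajectory for $A=\partial f$ with $\|x(t)\|\ge t^\kappa/2$ for all large $t$.*

*Proof.* **A model curve.** The translates $\Gamma(r)=(2/\pi)^{1/4}e^{-(\cdot-r)^2}$ form a smooth curve in $L^2(\mathbb R)$ with $\langle\Gamma(r),\Gamma(s)\rangle=e^{-(r-s)^2/2}$. Embed $L^2(\mathbb R)$ isometrically in $\mathcal H$. For $\omega>0$ and $0\le\kappa<1/2$, put
$$x^0(\tau)=e^{\kappa\tau}\Gamma(\omega\tau),\quad w=-(x^0)''-a(x^0)',\quad y^0=x^0-\lambda w,\quad v=e^{-2\tau}w.$$
Then $\langle w(\tau),y^0(\tau+h)\rangle=e^{2\kappa\tau}R_\kappa(h)$, where $R_\kappa(h)$ is a polynomial in $(\kappa,h)$ multiplied by $e^{\kappa h-\omega^2h^2/2}$.

To a curve $y$ we attach the prospective function values $\varphi(\tau)=-\int_\tau^{+\infty}\langle v,y'\rangle$. We shall arrange that, for all $\sigma$ and $\tau$ in a half-line,
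$$0<\varphi(\tau)\le\langle v(\tau),y(\tau)\rangle,\qquad\varphi(\sigma)-\varphi(\tau)-\langle v(\tau),y(\sigma)-y(\tau)\rangle\ge0.\tag{27}$$
For $y=y^0$ we have $\varphi=F_\kappa e^{(2\kappa-2)\tau}$ with $F_\kappa=-R_\kappa'(0)/(2-2\kappa)$. For $\sigma=\tau+h$, the last expression in (27) equals $e^{(2\kappa-2)\tau}B_\kappa(h)$, where
$$B_\kappa(h)=F_\kappa\big(e^{(2\kappa-2)h}-1\big)+R_\kappa(0)-R_\kappa(h),\qquad B_\kappa(0)=B_\kappa'(0)=0.$$

**The case $\kappa=0$.** Let $\nu=1-\lambda a^2$. The hypothesis says that $\nu>a/2$. With $G(h)=e^{-\omega^2h^2/2}$, differentiation of the Gaussian kernel gives
$$R_0=aG'-\nu G''-\lambda G^{(4)},\qquad F_0=a\omega^2/2.$$
Substituting the derivatives of $G$, we find
$$\begin{aligned}\frac{B_0(h)}{\omega^2}={}&\frac a2G\,(e^{-2h}-1+2h)+(1-G)\Big(\frac a2e^{-2h}+\nu-\frac a2-3\lambda\omega^2\Big)\\&+\omega^2h^2G\,\big(\nu-6\lambda\omega^2+\lambda\omega^4h^2\big).\end{aligned}$$
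Fix $\omega>0$ with $6\lambda\omega^2<\nu-a/2$. Then $B_0\ge c(1-G)$ for some $c>0$. Letting $h\to+\infty$ gives $R_0(0)-F_0\ge c$.

**Small positive $\kappa$.** Choose $h_0>0$ such that $|R_\kappa(h)|\le c/4$ for $|h|\ge h_0$ and $0\le\kappa<1/2$. As $\kappa\to0$, $B_\kappa$ tends to $B_0$ in $C^2([-h_0,h_0])$. We can therefore fix $\kappa>0$ and $c'>0$ with
$$F_\kappa>0,\qquad R_\kappa(0)-F_\kappa\ge c/2,\qquad B_\kappa(h)\ge c'h^2\quad\text{for }|h|\le h_0.$$

**The Newton and Tikhonov terms.** Apply Lemma A.3 and put $y=x-\lambda w$. By Gaussian decay,
$$\int_{\mathbb R}\big(|\langle w(\tau),x^0(s)\rangle|+|\langle w(\tau),w(s)\rangle|\big)\,ds\le Ce^{2\kappa\tau}.$$
So for any $\rho>0$ and sufficiently large $\tau_*$, we have for $\sigma,\tau\ge\tau_*$
$$\|(y-y^0)(\tau)\|+\|(y-y^0)'(\tau)\|\le\rho e^{\kappa\tau},\qquad|\langle w(\tau),(y-y^0)(\sigma)\rangle|\le\rho e^{2\kappa\tau}.$$
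Thus $\varphi=(F_\kappa+O(\rho))e^{(2\kappa-2)\tau}$, and the first part of (27) holds for small $\rho$.

For $|h|\le h_0$, the last expression in (27) equals $\int_\tau^{\tau+h}\langle v(s)-v(\tau),y'(s)\rangle\,ds$. It is therefore at least $(c'-C\rho)h^2e^{(2\kappa-2)\tau}$. For $|h|\ge h_0$, we drop $\varphi(\sigma)>0$ and obtain the lower bound
$$\big(R_\kappa(0)-F_\kappa-R_\kappa(h)-C\rho\big)e^{(2\kappa-2)\tau}\ge(c/4-C\rho)e^{(2\kappa-2)\tau}.$$
So (27) holds for a sufficiently small $\rho\le1/2$.

**The function.** Define
$$f(\xi)=\max\Big\{0,\ \sup_{\tau\ge\tau_*}\big[\varphi(\tau)+\langle v(\tau),\xi-y(\tau)\rangle\big]\Big\}.$$
By (27), $f(0)=0=\min f$, $f(y(\tau))=\varphi(\tau)$ and $v(\tau)\in\partial f(y(\tau))$. Since $v$ is bounded, $f$ is Lipschitz continuous. As $x=y+\lambda t^2v$, we have $v=\nabla f_{\lambda(t)}(x)$. Hence $x$, continued backwards to $t_0$, is a trajectory, and $\|x\|\ge(1-\rho)t^\kappa$ for large $t$. ■

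## 5 The proximal algorithm

Let $\alpha>1$, $\lambda>0$, $\epsilon_k\ge0$ and $k^2\epsilon_k\to0$. Given $x_0$ and $x_1$, consider
$$x_{k+1}+A_{\lambda k^2}(x_{k+1})=x_k+\Big(1-\frac\alpha k\Big)(x_k-x_{k-1})-\epsilon_kx_k.\tag{28}$$
For $\epsilon_k=0$ this is the regularized inertial proximal algorithm of [5] with unit step. Each iteration needs one resolvent of $A$.

**Corollary 9.** *Assume that $\mathcal H$, $A$, $\alpha$ and $\lambda$ satisfy the hypotheses of Corollary 4, Theorem 6(ii) or Theorem 7. Then $\|x_{k+1}-x_k\|=o(1/k)$, and $x_k$ converges weakly to an element of $S$. If $\sum k\epsilon_k=+\infty$, then $x_k\to x^*$ strongly.*

*Proof.* Let $x$ be the $C^1$ piecewise quadratic curve with $x(k)=(x_k+x_{k+1})/2$ and $\dot x(k)=x_{k+1}-x_k$. On $(k-1,k)$ we have $\ddot x=x_{k+1}-2x_k+x_{k-1}$. There we put $\epsilon(t)=\epsilon_k$, $v=A_{\lambda t^2}(x)$ and
$$r=\ddot x+\frac\alpha t\dot x+v+\epsilon x.$$
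The points $x_k$ and $x_{k+1}$ lie within $2(\|\dot x\|+\|\ddot x\|)$ of $x(t)$. Comparing with (28) and using (6), we get
$$\|r\|\le\frac Ct\Big(\|\ddot x\|+\frac{\|\dot x\|}t+\|v\|\Big).$$
Eliminate $\ddot x$ by means of the definition of $r$. For large $t$ this gives $t^2\|r\|\le C(\ell+\|x\|)/t$, where $p=t\dot x$. So (4) and (5) hold with $e_1=0$ and $e_2=t^2r$. The convergence proofs apply to this curve, and the conclusions follow by evaluating at $t=k$. ■

## A Appendix

The first lemma is the geometric ingredient of Theorem 3. It bounds the length of a polygon whose edges have little variation in the directions of later chords.

**Lemma A.1.** *For $d\ge1$ and $\phi:(0,1]\to(0,+\infty)$ there is a constant $K$ with the following property. Let $z_0,\dots,z_n\in\mathbb R^d$ and $g_0,\dots,g_{n-1}\ge0$, and write*
$$L(j,k)=\sum_{j\le i<k}\|z_{i+1}-z_i\|,\qquad D(j,l)=\operatorname{diam}\{z_j,\dots,z_l\}+\sum_{j\le i<l}g_i.$$
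*Suppose that, for all $j<k\le l$ and $\rho\in(0,1]$,*
$$\sum_{j\le i<k}|\langle z_{i+1}-z_i,z_l-z_k\rangle|\le\rho D(j,l)L(j,k)+\phi(\rho)D(j,l)^2.\tag{29}$$
*Then $L(0,n)\le KD(0,n)$.*

*Proof.* For a linear subspace $V$, put
$$G_V(j,k)=\sum_{j\le i<k}\big(\|P_V(z_{i+1}-z_i)\|+g_i\big).$$
We prove by induction on $q=\operatorname{codim}V$ that
$$L(j,k)\le K_q\big(D(j,k)+G_V(j,k)\big)\quad\text{for all }j\le k,$$
where $K_q\ge1$ depends only on $q$ and $\phi$. The case $V=\{0\}$ gives the lemma. For $q=0$, take $K_0=1$.

Let $q\ge1$ and $P=\mathrm{Id}-P_V$. Fix $l$ and put $r(j)=\max_{j\le i\le l}\|P(z_i-z_l)\|$. Then $D(j,l)\le2r(j)+G_V(j,l)$.

Suppose first that $G_V(j,l)<r(j)$, and write $r=r(j)$. Let $k$ be the largest index in $[j,l)$ with $\|P(z_l-z_k)\|\ge r/2$. Let $b$ be the unit vector along $P(z_l-z_k)$. Subtracting the contribution of the $V$-components from (29), we obtain
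$$\frac r2\sum_{j\le i<k}|\langle z_{i+1}-z_i,b\rangle|\le3\rho rL(j,k)+(9\phi(\rho)+3)r^2.$$
Hence $G_{V+\mathbb Rb}(j,k)\le6\rho L(j,k)+(18\phi(\rho)+7)r$.

Take $\rho=1/(12K_{q-1})$, apply the induction hypothesis to $V+\mathbb Rb$, and absorb the term containing $L(j,k)$. The edge from $z_k$ to $z_{k+1}$ has length at most $3r$. So, with $K'$ depending only on $q$ and $\phi$,
$$L(j,k+1)\le K'r(j),\qquad r(k+1)\le r(j)/2.\tag{30}$$

Now consider any range $j_0<l$. Let $j$ be the largest index in $[j_0,l)$ with $r(j)\le G_V(j,l)$, or let $j=j_0$ if there is none. Then (30) is available at every index in $(j,l)$. Iterating it from $j+1$ and summing a geometric series gives $L(j+1,l)\le2K'r(j)$. Therefore
$$L(j,l)\le(2K'+2)r(j)+G_V(j,l).$$

Repeat this construction with $j$ in place of $l$ until $j_0$ is reached. In every block except possibly the last, $r$ is at most the value of $G_V$ on that block. In the last block it is at most the diameter of the whole range. Since $G_V$ is additive, summation proves the claim with $K_q=2K'+3$. ■

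The next lemma is a standard stability property of the heavy ball equation.

**Lemma A.2.** *Let $c>0$, and let $U$ be strongly convex with Lipschitz continuous gradient and minimizer $\xi_0$. Let $\xi$ and $\zeta$ be locally Lipschitz curves with*
$$\xi'=\zeta+r_1,\qquad\zeta'=-c\zeta-\nabla U(\xi)+r_2,\qquad\|r_1\|+\|r_2\|=o(1+\|\xi\|+\|\zeta\|).$$
*Then $(\xi,\zeta)\to(\xi_0,0)$.*

*Proof.* For small $\rho>0$, the function $V=U(\xi)-U(\xi_0)+\frac12\|\zeta\|^2+\rho\langle\xi-\xi_0,\zeta\rangle$ is comparable to $\|\xi-\xi_0\|^2+\|\zeta\|^2$. Strong convexity and Young's inequality give $V'\le-c'V+o(1+V)$ for some $c'>0$. Hence $V\to0$. ■

The last lemma inserts the Newton and Tikhonov terms into the counterexamples.

**Lemma A.3.** *Let $x^0$ be a smooth curve and $w=-(x^0)''-a(x^0)'$. With this prescribed $w$, let $(x,p)$ solve the linear system (4), where $e_1=-\beta e^{-\tau}w$ and $e_2=\alpha\beta e^{-\tau}w$, with $(x,p)=(x^0,(x^0)')$ at $\tau_*$. Given $\rho>0$, if $\tau_*$ is sufficiently large, then for all $\xi\in\mathcal H$ and $\tau\ge\tau_*$,*
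$$|\langle\xi,x-x^0\rangle|+|\langle\xi,p-(x^0)'\rangle|\le\rho\int_{\tau_*}^\tau\big(|\langle\xi,x^0\rangle|+|\langle\xi,w\rangle|\big).$$
*If also $\|x^0\|+\|w\|\le Ce^{\kappa\tau}$ with $\kappa>0$, then for sufficiently large $\tau_*$,*
$$\|x-x^0\|+\|(x-x^0)'\|\le\rho e^{\kappa\tau}\quad\text{for }\tau\ge\tau_*.$$

*Proof.* The differences $X=x-x^0$ and $P=p-(x^0)'$ satisfy
$$X'=P-\beta e^{-\tau}w,\qquad P'=-aP-\eta X-\eta x^0+\alpha\beta e^{-\tau}w.$$
For a scalar solution of the homogeneous system, put $Y=X+2P/a$. If $0\le\eta\le a^2$, then
$$(X^2+Y^2)'=-a\Big(X^2+Y^2-\big(2-\tfrac{4\eta}{a^2}\big)XY\Big)\le0.$$
So the propagator is uniformly bounded at late times. Variation of constants gives the first estimate, since $\eta+e^{-\tau}\to0$. The second follows by taking the supremum over unit vectors $\xi$ and using the equation for $X'$. ■
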